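# Sharp storage bounds for block low-rank approximation of Laplace and related kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical matrices compress a dense kernel matrix by cutting it into blocks and storing each block in low-rank form. Hybrid admissibility conditions and adaptive precision reduce the storage further, which raises the question of how far such reductions can go. This paper determines the order of the minimal storage over *all* partitions into products of arbitrary index sets, when each block has its own factors. We treat $N$ quasi-uniform points, sufficiently small accuracies $\epsilon\ge\exp(-N^c)$, and the kernels $\log r$, $r^{-\alpha}$ with $\alpha>0$, and $e^{-r}$ in odd dimensions $d\ge3$. For the 3D Laplace kernel, the minimum is $\Theta(N\log N\log^2(1/\epsilon))$ numbers at entrywise relative accuracy $\epsilon$. In the Frobenius norm, $\log N$ is replaced by $\min\{\log N,\log(1/\epsilon)\}$. For integer-quantized factors with columnwise bit widths of at least $\log_2\log(1/\epsilon)$, and for $\epsilon\ge N^{-O(1)}$, the minimal number of bits is larger by a factor of exact order $\log(1/\epsilon)$. All these minima are attained by standard admissibility with a single word length, after negligible blocks are discarded. In this setting, no other partition or allocation of precision gains more than a constant factor.

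## 1. Introduction

Dense kernel matrices occur in integral equations, particle simulations and Gaussian process regression. Hierarchical matrices [2, 5] and mosaic-skeleton approximations [3] make them tractable by replacing suitable blocks with low-rank matrices. Under the standard admissibility condition, an $N\times N$ matrix is stored to accuracy $\epsilon$ with $O(N\log N\log^m(1/\epsilon))$ numbers. The exponent $m$ depends on the kernel, and it equals $d-1$ for the Laplace kernel in $d\ge2$ dimensions.

Two lines of work aim to lower this cost. The first changes the partition. It includes weak admissibility [6] and the compression of vertex-sharing clusters, supported by upper bounds on the ranks of neighboring blocks [7, 8]. The second lowers the precision of the factors [9, 10, 11]. Khan and Carson [1] combine the two. Their $\mathcal H_h$-matrices switch from standard to weak admissibility at a chosen level and assign a precision to each block. They report storage reductions of up to $11\times$, and they leave the best switching level in mixed precision for future work. Further hybrid formats appear in [12].

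These works compare one format with another. They do not say whether a better partition or bit allocation could remove a logarithmic factor. That requires a lower bound valid for every partition, and we are not aware of one. Related lower bounds concern other questions:

- Engquist and Zhao [13] bound the rank of a single prescribed block of the Helmholtz kernel.
- Zhang and Saab [14] bound the quantization error for the worst matrix in a class, rather than for a given kernel matrix.
- Bounds for biclique coverings [15] and depth-two circuits [16, 17] concern exact representations and have no dependence on $\epsilon$.

The difficulty is that a block may consist of scattered points and may cover interactions at many length scales at once.

With $\lambda=\log(1/\epsilon)$, our contributions are the following.

1. For quasi-uniform points, the kernels of Section 2.1, and $\exp(-N^c)\le\epsilon\le\epsilon_0$, we determine the minimal storage over all block partitions up to a constant factor (Theorems 2.3 and 3.4). Table 1 gives examples.
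2. For $r^{-\alpha}$ at entrywise relative accuracy, we show that the factor $\log N$ is necessary even for fixed small $\epsilon$. This separates all partition-based formats with independent factors from nested-basis formats.
3. For $N^{-A}\le\epsilon\le\epsilon_0$, we determine the order of the minimal number of bits in integer-quantized factors whose widths are at least $\log_2\lambda$ (Theorem 4.2). For unrestricted widths, the result is sharp up to a factor $\log\lambda$.

| Kernel | $d$ | Minimal number of stored values |
|---|---|---|
| $\log r$ | 2 | $\Theta(N\lambda\min\{\lambda,\log N\})$ |
| $1/r$ | 2 | $\Theta(N\lambda^2\log N)$ |
| $1/r$ and $e^{-r}$ | 3 | $\Theta(N\lambda^2\min\{\lambda,\log N\})$ |
| $1/r^2$ | 3 | $\Theta(N\lambda^3\min\{\lambda,\log N\})$ |

*Table 1. Minimal storage at relative Frobenius error $\epsilon$. Under the assumptions of item 3, the minimal number of bits is $\lambda$ times larger.*

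Section 2 sets up the formats and proves the upper bounds. Section 3 proves the lower bound for arbitrary partitions, Section 4 treats adaptive precision, and Section 5 concludes. Two analytic lemmas are proved in the appendices.

Throughout, $\|\cdot\|$ is the Frobenius norm, $|\cdot|$ is Euclidean length or cardinality, and $\sigma_k$ is the $k$th largest singular value. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimension, the kernel and the quasi-uniformity constant. We write $\asymp$ for equality up to such constants. The closed polydisc of radius $s$ about $0\in\mathbb C^d$ is $\Delta_s$.

## 2. Hierarchical matrices

### 2.1. Tree construction and kernel matrices

Let $X\subset[0,1)^d$ consist of $N$ points, and consider the balanced $2^d$-tree of depth $L$. We assume that $X$ is *quasi-uniform*: every leaf contains a point, and distinct points are at least $\theta2^{-L}$ apart, for a fixed $\theta>0$. Then $N\asymp2^{dL}$, and a cube at level $l$ contains between $n_l$ and $Cn_l$ points, where
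$$n_l=2^{d(L-l)}.$$
The tree only describes the geometry. The approximations below need not use it.

The kernel matrix is $H_{xy}=f(|x-y|)$ for $x,y\in X$, with zero diagonal if $f$ is singular. We consider the following kernels, each with an order $\alpha$ and a shift $\kappa_l$.

| $f(r)$ | Dimension | Order $\alpha$ | Shift $\kappa_l$ |
|---|---|---|---|
| $r^{-\alpha}$ | $d\ge1$ | any $\alpha>0$ | $0$ |
| $\log r$ | $d\ge1$ | $0$ | $-l\log2$ |
| $e^{-r}$ | odd $d\ge3$ | $-1$ | $1$ |

Define
$$m=\begin{cases}d-1,& d-\alpha\in\{2,4,6,\dots\},\\ d,&\text{otherwise.}\end{cases}$$
Note that $m\ge1$. With $a_l=2^{\alpha l}$, the kernel rescaled to level $l$ is $K_l(z)=(f(2^{-l}|z|)-\kappa_l)/a_l$, so that
$$H_{xy}=\kappa_l+a_lK_l(2^l(x-y))\qquad(x\ne y).$$
Fix $D=100d$ and $z_0=(-D,0,\dots,0)$. For a polynomial $P(\xi)=\sum_\gamma P_\gamma\xi^\gamma$, put $\|P\|_*=\sum_\gamma\gamma!\,|P_\gamma|$.

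**Lemma 2.1.** *The following hold uniformly in $l\ge0$.*

*(a) For real $z\ne0$, the function $u\mapsto K_l(z+u)$ is holomorphic near the complex ball $|u|\le|z|/3$, and $|K_l(z+u)-K_l(z)|\le C|z|^{-\alpha}$ there. For $|u|\le|z|/6$ and $q\ge0$,*
$$\Big|K_l(z+u)-\sum_{|\gamma|\le q}\frac{u^\gamma}{\gamma!}\partial^\gamma K_l(z)\Big|\le C|z|^{-\alpha}\Big(\frac{3|u|}{|z|}\Big)^{q+1}.\tag{2.1}$$

*(b) The functions $\partial^\gamma K_l$ with $|\gamma|\le q$ span a space of dimension at most $C(q+1)^m$ on $\mathbb R^d\setminus\{0\}$.*

*(c) For $q\ge1$ there is a space $W$ of real polynomials of degree at most $q$, with $\dim W\ge cq^m$, such that*
$$\max_{z\in\mathbb R^d,\ |z-z_0|\le1/2}|P(\partial)K_l(z)|\ge e^{-Cq}\|P\|_*\qquad(P\in W).$$

*Proof.* See Appendix A. ∎

Let $l_0$ be the least integer with $2^{l_0}\ge4D$. We assume $L\ge4l_0$, which is automatic under the hypotheses of our lower bounds. For $l_0\le l\le L$, a *test pair* $(Q,Q')$ consists of two cubes at level $l$ with $Q'=Q-2^{-l}z_0$. Let $\Pi_l$ be the union of the sets $(X\cap Q)\times(X\cap Q')$ over all test pairs. The sets $\Pi_l$ are disjoint, and
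$$|\Pi_l|\asymp Nn_l,\qquad |H_{xy}|\ge ca_l\quad\text{on }\Pi_l.\tag{2.2}$$
Counting pairs of points by dyadic distance, and using (2.2) for the lower bound, gives
$$\|H\|^2\asymp\sum_{l=0}^Lw_l,\qquad w_l=Nn_la_l^2\asymp N^22^{(2\alpha-d)l}.\tag{2.3}$$

### 2.2. Block low-rank representations

**Definition 2.2.** A *block low-rank representation* is a matrix $\widetilde H$ together with a partition of $X\times X$ into blocks $I\times J$, where $I,J\subset X$ are arbitrary. Its storage is
$$\mathcal S=\sum_{I\times J}\operatorname{rank}(\widetilde H_{I,J})\,(|I|+|J|).$$
The representation is *quantized* if every nonzero block is given as $UZV^T$, where $U,V$ are integer matrices and $Z$ is any real matrix. Each column of $U$ and $V$ has its own *width* $b\ge1$, meaning that its entries lie among $2^b$ consecutive integers. We write $\mathcal W$ for the number of entries in all the factors $U,V$, and $\mathcal B$ for the sum of their widths.

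Zero blocks, the description of the partition and the matrices $Z$ are free of charge, which only strengthens the lower bounds. Dense blocks are covered as well, since $\operatorname{rank}(\widetilde H_{I,J})(|I|+|J|)\le2|I||J|$. Up to a constant factor, $\mathcal S/N$ is the mosaic rank of [3].

The definition includes BLR, HODLR, $\mathcal H$- and $\mathcal H_h$-matrices, with any ordering and any cluster tree. The quantized model includes that of [11], where $Z$ is a diagonal matrix of scales. It does not include formats that share data between blocks.

We use two accuracy criteria:
$$\text{(F)}\quad\|H-\widetilde H\|\le\epsilon\|H\|,\qquad\qquad\text{(E)}\quad|H_{xy}-\widetilde H_{xy}|\le\epsilon|H_{xy}|\ \text{ for all }x,y.$$
Criterion (E) is considered only for $\alpha>0$. The blockwise tolerance used in [1] implies (F). The number of levels that matter turns out to be
$$L_\epsilon=\begin{cases}\min\{\lambda,\log N\},&\text{for (F) with }\alpha\ne d/2,\\ \log N,&\text{for (F) with }\alpha=d/2,\text{ and for (E).}\end{cases}$$

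### 2.3. Storage under the standard admissibility condition

Fix $\eta>0$. Two cubes at the same level are admissible if their diameter is at most $\eta$ times their distance. The *standard partition* consists of the admissible pairs whose parents are inadmissible, together with the inadmissible pairs of leaves. The next bound is essentially classical [3, 5].

**Theorem 2.3** (Upper bound). *For $0<\epsilon\le\epsilon_0$, either criterion is met by a quantized representation on the standard partition with one common width $b\asymp\lambda$, such that*
$$\mathcal S\le\mathcal W\le CN\lambda^mL_\epsilon,\qquad\mathcal B\le CN\lambda^{m+1}L_\epsilon.$$
*The constants may depend on $\eta$.*

*Proof.* Split the row cube of an admissible block at level $l$ into $O(1)$ subcubes on which (2.1) applies. Lemma 2.1(b) gives an approximation of rank at most $Cq^m$ with entrywise error at most $C2^{-q}a_l$. The blocks at this level cover at most $CNn_l$ entries and satisfy $\sum(|I|+|J|)\le CN$. The inadmissible leaf blocks have $O(N)$ entries in total and are kept. Taking $q=\lceil C\lambda\rceil$ gives (F) with tolerance $\epsilon/3$ by (2.3). It also gives (E) with this tolerance if $\alpha>0$.

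For (F) with $\alpha\ne d/2$, let $T=\lceil C\lambda\rceil$ and suppose $T<L$. If $\alpha<d/2$, set to zero the blocks at levels $l>T$, including the inadmissible ones. If $\alpha>d/2$, set to zero those at levels $l<L-T$. By the count used for (2.3), the discarded entries have squared norm at most $C2^{-cT}\|H\|^2\le(\epsilon/3)^2\|H\|^2$. In all cases, $O(L_\epsilon)$ levels remain.

A remaining block of rank $k$ has entries bounded by $M_l=C(a_l+|\kappa_l|)\le e^{C\lambda}a_l$. As in skeleton decompositions [18], choose a $k\times k$ submatrix of maximal absolute determinant. By Cramer's rule, the block equals $UV^T$, where $U$ consists of $k$ of its columns and $|V_{ij}|\le1$. Rounding $U/M_l$ and $V$ to $b$ bits changes each entry by at most $Ck2^{-b}M_l$. This is below $2^{-q}a_l$ for $b=\lceil C\lambda\rceil$. Inadmissible blocks are rounded entrywise, with an identity matrix as the second factor. ∎

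## 3. Lower bound for arbitrary partitions

We show that a block can cover many entries of the sets $\Pi_l$ only if its rank is large. Summing such a constraint over dyadic scales is an idea familiar from depth-two lower bounds [16]. Here the constraint must also capture the factor $\lambda^m$.

### 3.1. Singular values of scattered submatrices

When working in one cube, we identify it with $Q_0=[-\frac12,\frac12)^d$ by translation and scaling. The following is a discrete Remez inequality, in the spirit of Yomdin [19].

**Lemma 3.1.** *Let $g$ be holomorphic near $\Delta_{12}$, real at real points, and bounded by $1$ on $\Delta_{12}$. Suppose that $|g|\ge e^{-b}$ at some point of $\Delta_1$, where $b\ge1$. If $0<\delta\le1/3$ and $n_l\ge(Cb/\delta^2)^d$, then*
$$|g|\ge\exp(-Cb\log^d(1/\delta))$$
*at all but at most $\delta n_l/2$ points of $X$ in any given cube at level $l$.*

*Proof.* See Appendix B. ∎

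Let $0<\delta\le1/3$ and $R\ge4D$. A *$(t,\delta,R)$-array* at level $l$ consists of $t$ test pairs $(Q_i,Q_i')$ and sets $I_i\subset X\cap Q_i$, $J_i\subset X\cap Q_i'$. We require that $|I_i|,|J_i|\ge\delta n_l$ and that the centers of the $Q_i$ are at least $R2^{-l}$ apart. For $t=1$ we may take $R=\infty$.

For a matrix $M$, let $[M]$ be the $t\times t$ block matrix with blocks
$$[M]_{ij}=\frac{M_{I_i,J_j}}{a_l\sqrt{|I_i||J_j|}},$$
and put $G=[H-\kappa_l\mathbf 1\mathbf 1^T]$.

**Lemma 3.2.** *Every $(t,\delta,R)$-array has the following properties.*

*(a) If $q\ge C$, $n_l\ge(Cq/\delta^3)^d$ and*
$$\log R\ge C(\log^{2d}(1/\delta)+\log t),\tag{3.1}$$
*then $\sigma_k(G)\ge\exp(-Cq\log^{2d}(1/\delta))$ for $k=\lceil ctq^m\rceil$.*

*(b) If $\alpha>0$ and $R^\alpha\ge Ct$, then $\sigma_t(G)\ge c$ and $\|G\|^2\le Ct$.*

*Proof.* We first prove (a) for $t=1$. Equip $I=I_1$ and $J=J_1$ with their root-mean-square norms $\|\cdot\|_I$ and $\|\cdot\|_J$. The singular values of $G$ are those of the map
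$$\varphi\mapsto\psi|_I,\qquad\psi(u)=\frac1{|J|}\sum_{v\in J}K_l(z_0+u-v)\varphi(v).$$
By Lemma 2.1(a), the kernel of this map is holomorphic and bounded by $C$ for $u,v\in\Delta_{12}$.

Take $P\in W$ with $\|P\|_*=1$, and put $g(v)=(P(\partial)K_l)(z_0-v)$. Cauchy's estimate in $u$ gives $|g|\le C$ on $\Delta_{12}$. Lemma 2.1(c) gives $|g|\ge e^{-Cq}$ somewhere in $\Delta_1$. The exceptional set of Lemma 3.1 contains at most half of $J$, so
$$\|g\|_J\ge\exp(-Cq\log^d(1/\delta)).$$
In particular, the linear map $P\mapsto g|_J$ is injective, and its image has dimension at least $cq^m$.

For a unit vector $\varphi=g/\|g\|_J$ in this image, we have $|\psi|\le C$ on $\Delta_{12}$ and $(P(\partial)\psi)(0)=\|g\|_J$. By Cauchy's estimate, $|\psi|\ge\|g\|_J$ somewhere in $\Delta_1$. A second application of Lemma 3.1 gives
$$\|\psi\|_I\ge\sigma:=\exp(-Cq\log^{2d}(1/\delta)).$$
The minimax principle proves (a) for $t=1$.

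For general $t$, the block diagonal part of $G$ therefore has at least $c'tq^m$ singular values that are at least $\sigma$, for some constant $c'$. In the off-diagonal part of block row $i$, apply (2.1) about the center of $Q_i$, with degree $q'=\lfloor c''q\rfloor$. For small $c''$, Lemma 2.1(b) shows that the Taylor parts of all block rows have total rank at most $c'tq^m/2$.

In these expansions, $|z|\ge R/2$, $|u|\le\sqrt d/2$ and $\alpha\ge-1$. The remainder matrix thus has norm at most $CtR^{-q'/2}$, which is at most $\sigma/2$ by (3.1). By Weyl's inequalities, $G$ has at least $c'tq^m/2$ singular values that are at least $\sigma/2$. This proves (a).

For (b), $K_l\asymp1$ on the diagonal blocks. Each of them has largest singular value at least $c$ and norm at most $C$. The off-diagonal part has norm at most $CtR^{-\alpha}$, and the claims follow. ∎

### 3.2. The rank of a single block

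Let $E=H-\widetilde H$, and fix an integer $p$, which will later be a small multiple of $\lambda$. For a block $I\times J$ and a level $l$, define
$$n=|I|+|J|,\qquad\mu=|\Pi_l\cap(I\times J)|,\qquad\rho=\frac{\mu}{nn_l},\qquad\omega=1+\big\lfloor|\log_2(n/n_l)|\big\rfloor.$$
If $\alpha\le0$, replace $\omega$ by $\min\{\omega,p\}$. Thus $\rho$ measures how efficiently the block covers $\Pi_l$, and $\omega$ measures the mismatch between the block size and the level. Note that
$$\rho\le C,\qquad\rho\le n/n_l.\tag{3.2}$$
The error charged to this block and level is
$$\mathcal E=a_l^{-2}\Big(\sum_{(x,y)\in\Pi_l\cap(I\times J)}E_{xy}^2+\omega^{-2}\|E_{I,J}\|^2\Big).$$

**Proposition 3.3.** *There are constants $C_0,C_1,p_0$ with the following property. Let $p\ge p_0$, $l\ge l_0$, $n_l\ge p^{C_0}$ and $\mu>0$. Suppose that either*

*(i) $\mathcal E\le e^{-C_1p}\mu$, or*

*(ii) $\alpha>0$ and $|E_{xy}|\le e^{-C_1p}|H_{xy}|$ for all $x,y$.*

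*Then $\operatorname{rank}(\widetilde H_{I,J})\ge cp^m\rho\,\omega^2$.*

The factor $\omega^2$ is what allows us to sum over levels without loss.

*Proof.* **Step 1: very inefficient blocks.** By (2.2), either hypothesis implies $\widetilde H_{I,J}\ne0$. This proves the claim when $\rho\omega^2\le p^{-m-1}$. From now on, assume $\rho\omega^2>p^{-m-1}$, and put $\delta=\min\{\rho/2,1/3\}$, so that $\delta\asymp\rho$.

**Step 2: choice of parameters.** For a large constant $C_*$, distinguish three cases.

| Case | Condition | $t$ | $R$ |
|---|---|---|---|
| 1 | $\rho\omega^4\le C_*$ | $1$ | $\infty$ |
| 2 | $\rho\omega^4>C_*$ and $\omega\le p$ | $\omega^3$ | $2^{\omega/(2d)}$ |
| 3 | $\rho\omega^4>C_*$ and $\omega>p$ | $\omega^{m+3}$ | $2^{\omega/(2d)}$ |

Case 3 occurs only for $\alpha>0$.

In Cases 2 and 3, (3.2) shows that $\omega$ is as large as we wish if $C_*$ is large. It also gives $n/n_l\ge\omega^{-4}>2^{1-\omega}$. The definition of $\omega$ then forces $n/n_l\ge2^{\omega-1}$. Hence
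$$\nu:=\mu/n_l^2\ge\omega^{-4}2^{\omega-1},\qquad\delta\ge\omega^{-4}.$$
Fix $C_*$ so large that, in these two cases, $R\ge4D$, condition (3.1) holds, and $R^\alpha\ge Ct$ if $\alpha>0$. We may also require that $t/\nu\le\omega^{-2}$ and that $t^2R^d/\nu$ is smaller than any prescribed constant.

**Step 3: an array with small error.** We claim that $I\times J$ contains a $(t,\delta,R)$-array with
$$\|[E]\|^2\le Cte^{-C_1p}.\tag{3.3}$$
For a test pair, put $I_Q=I\cap Q$ and $J_Q=J\cap Q'$. Call the pair *rich* if both sets have at least $\delta n_l$ points. The other pairs contribute at most $\delta n_ln\le\mu/2$ to $\mu$.

Draw $t$ rich pairs independently, with probabilities proportional to $|I_Q||J_Q|$. Each probability is at most $2|I_Q||J_Q|/\mu\le C/\nu$. For $t>1$, the separation requirement therefore fails with probability at most $Ct^2R^d/\nu\le1/4$.

For each diagonal block,
$$\mathbb E\|[E]_{ii}\|^2\le\frac2{a_l^2\mu}\sum_{\Pi_l\cap(I\times J)}E_{xy}^2.$$
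For $i\ne j$, the rectangles $I_{Q_1}\times J_{Q_2}$ are disjoint as $(Q_1,Q_2)$ varies, so
$$\mathbb E\|[E]_{ij}\|^2\le\frac4{a_l^2\mu^2}\sum_{Q_1,Q_2}|J_{Q_1}||I_{Q_2}|\,\|E_{I_{Q_1},J_{Q_2}}\|^2\le\frac{C\|E_{I,J}\|^2}{a_l^2\mu\nu}.$$
Since $(t-1)/\nu\le\omega^{-2}$ in all cases, $\mathbb E\|[E]\|^2\le Ct\mathcal E/\mu$. Under (i), Markov's inequality gives a separated draw satisfying (3.3). Under (ii), every separated draw satisfies (3.3), by the bound on $\|G\|$ in Lemma 3.2(b).

**Step 4: the rank.** In Case 3, $\kappa_l=0$ and $\sigma_t(G)\ge c$. If the rank of the block were below $t/2$, the Eckart–Young theorem would give $\|[E]\|^2\ge ct$, contradicting (3.3). So
$$\operatorname{rank}(\widetilde H_{I,J})\ge t/2\ge cp^{m+1}\rho\,\omega^2.\tag{3.4}$$

In Case 1,
$$\rho^{1/2}\ge C_*^{-1/2}\rho\,\omega^2\ge cp^{-m-1}.$$
Thus $\delta\ge p^{-2m-3}$ in both Cases 1 and 2, once $p_0$ is large. Put
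$$q=\lfloor p/\log^{3d}(1/\delta)\rfloor.\tag{3.5}$$
For large $C_0$ and $p_0$, Lemma 3.2(a) applies and gives $\sigma_k(G)\ge e^{-Cp}$ with $k=\lceil ctq^m\rceil\ge2$. For large $C_1$, (3.3) and $t\le p^3$ give $\|[E]\|<\sigma_k(G)$.

The matrix $G-[E]=[\widetilde H-\kappa_l\mathbf 1\mathbf 1^T]$ therefore has rank at least $k$, and the block has rank at least $k-1\ge k/2$. It remains to check that
$$tq^m\ge cp^m\rho\,\omega^2.\tag{3.6}$$
In Case 1, $q^m\ge cp^m\delta^{1/2}\ge cp^m\rho\omega^2$. In Case 2, $tq^m\ge cp^m\omega^3/\log^{3dm}\omega\ge cp^m\omega^2$, and $\rho\le C$. ∎

### 3.3. Minimal storage

**Theorem 3.4** (Optimality of standard admissibility). *Let $H$ be a kernel matrix as in Section 2.1. There are $c,\epsilon_0>0$ such that, for $\exp(-N^c)\le\epsilon\le\epsilon_0$, every block low-rank representation satisfying* (F)*, or* (E) *with $\alpha>0$, has*
$$\mathcal S\ge cN\lambda^mL_\epsilon.$$
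*Hence the minimal storage over all block partitions is $\Theta(N\lambda^mL_\epsilon)$.*

*Proof.* We may assume that $C_0$ is an integer. Put $p=\lfloor c_1\lambda\rfloor$, with $c_1\le1$ to be chosen, and $T=\min\{4C_0p,\lfloor L/2\rfloor\}$. Use the set of levels
$$\Lambda=\begin{cases}\{l:\ l_0\le l\le T\},&\text{for (F) with }\alpha<d/2,\\ \{l:\ L-T\le l\le L-T/2\},&\text{for (F) with }\alpha>d/2,\\ \{l:\ l_0\le l\le L/2\},&\text{otherwise.}\end{cases}$$
For small $\epsilon_0$, both $p$ and $N$ are large, and $|\Lambda|\ge cL_\epsilon$. For $l\in\Lambda$,
$$n_l\ge2^{T/2}\ge\min\{e^{C_0p},cN^{1/(4d)}\}.\tag{3.7}$$
This is at least $p^{C_0}$, provided the exponent $c$ in the hypothesis $\lambda\le N^c$ is small.

For a fixed block, each uncapped value of $\omega$ occurs at no more than two levels. If $\alpha\le0$, the capped values contribute at most $|\Lambda|/p^2\le C$ to $\sum_l\omega^{-2}$. Thus
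$$\sum_{l\in\Lambda}\omega^{-2}\le C.\tag{3.8}$$

Assume (F). For each block and level with $\mu>0$, either hypothesis (i) of Proposition 3.3 fails or its conclusion holds. In both events,
$$\frac\mu{n_l}=\rho n\le Cp^{-m}\omega^{-2}\,n\operatorname{rank}(\widetilde H_{I,J})+e^{C_1p}\frac{\mathcal E}{n_l}.$$
Sum over all blocks and all $l\in\Lambda$. The blocks partition $X\times X$ and the sets $\Pi_l$ are disjoint, so (2.2) and (3.8) give
$$cN|\Lambda|\le Cp^{-m}\mathcal S+Ce^{C_1p}\frac{N\|E\|^2}{\min_{l\in\Lambda}w_l}.\tag{3.9}$$
By (2.3) and the choice of $\Lambda$,
$$\|H\|^2\le Ce^{Cp}|\Lambda|\min_{l\in\Lambda}w_l,$$
with constants independent of $c_1$. The last term of (3.9) is therefore at most $Ce^{Cp}\epsilon^2N|\Lambda|$. For small $c_1$ and $\epsilon_0$, it is absorbed by the left side. This gives $\mathcal S\ge cNp^m|\Lambda|$.

Under (E), hypothesis (ii) holds once $c_1\le1/C_1$. We then obtain (3.9) without its last term. Theorem 2.3 supplies the matching upper bound. ∎

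#### Special cases

- **Hybrid admissibility.** The theorem applies to the $\mathcal H_h$-matrices of [1] for every switching level and leaf size. At a given accuracy, their gain in $\mathcal S$ over the representation of Theorem 2.3 is bounded by a constant.

- **Nested bases.** For fixed $\epsilon$, the fast multipole method and $\mathcal H^2$-matrices store the 3D Laplace matrix with $O(N)$ numbers [4, 20]. Under (E), every representation in Definition 2.2 needs $\Omega(N\log N)$ numbers.

- **Spectral norm.** We have $\|M\|_2\le\|M\|\le\sqrt N\|M\|_2$. For $\epsilon\le1/N$, relative spectral error $\epsilon$ thus implies (F) with tolerance $\sqrt\epsilon$, and follows from (F) with tolerance $\epsilon^{3/2}$. For large $N$ and $\exp(-N^c)\le\epsilon\le1/N$, the minimal storage in the spectral norm is therefore $\Theta(N\lambda^m\log N)$.

- **Surfaces.** Let $f(r)=1/r$, with points on a fixed polyhedral surface or sphere in $\mathbb R^3$ whose separation and covering radius are both of order $N^{-1/2}$. Then (F) forces $\mathcal S\ge cN\lambda^2\log N$, for $\epsilon$ in a range of the same form. For a polyhedron, restrict to a square in one face. This submatrix has order at least $cN$ and carries a constant fraction of $\|H\|^2\asymp N^2\log N$, so the theorem applies with $d=2$ and $\alpha=1$. For a sphere, stereographic projection of a patch gives the same planar kernel up to bounded diagonal scalings with bounded inverses, which preserve block ranks.

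## 4. Adaptive mixed precision storage

We now bound the number of bits. Counting matrices is of no use, because $H$ is a single matrix and may have a very short description. We count sums of rows instead. Many such sums are far apart, whereas sums of rows of narrow integer factors take few values. The final count is the one used for coin-weighing problems [21].

For an integer matrix $U$ with column widths $b_j$, put
$$\beta(U)=\sum_j(b_j+\log_2p).$$

**Lemma 4.1.** *Let $p\ge p_0$ and $n_l\ge e^{Cp}$. Consider a $(t,\delta,R)$-array satisfying (3.1), with $t\le p^3$ and $\delta\ge p^{-2m-3}$, contained in a block $\widetilde H_{I,J}=UZV^T$. Define $q$ by (3.5). If $\|[E]\|\le e^{-Cp}$, then*
$$\min\{\beta(U),\beta(V)\}\ge c\,tq^mp.$$

*Proof.* We treat $U$. The argument for $V$ is the same with rows and columns exchanged. For $x\in Q_i$, define the vector
$$\Phi(x)=\big(K_l(2^l(x-y))/\sqrt{|J_j|}\big)_{y\in J_j,\ 1\le j\le t}.$$
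For $x\in I_i$, define $\Psi(x)$ in the same way, with $(\widetilde H_{xy}-\kappa_l)/a_l$ in place of the kernel value.

Lengths and derivatives refer to the rescaled coordinates of $Q_i$. By (2.1) with degree zero and $\alpha\ge-1$, the function $\Phi$ differs from its value at the center by at most $C\sqrt t$ on $\Delta_{13}$. Its first and second derivatives are thus bounded by $C\sqrt t$ on $\Delta_{12}$.

**Good points.** Let $\zeta=e^{-Cp}$ be the assumed error bound. Call $x\in I_i$ *good* if $|\Phi(x)-\Psi(x)|\le2\zeta$. At least three quarters of each $I_i$ is good.

Divide each $Q_i$ into dyadic subcubes of side $\vartheta$, to be chosen below with $\vartheta2^{-p}\ge n_l^{-1/d}$. Call a subcube *heavy* if it contains at least $\delta\vartheta^dn_l/8$ good points. In each $Q_i$, at least $5\delta n_l/8$ good points lie in heavy subcubes.

**Independent directions.** Lemma 3.2(a) gives $\sigma_k(G)\ge\sigma=\exp(-Cq\log^{2d}(1/\delta))$, where $k=\lceil ctq^m\rceil\ge4dt$ for large $p$. Put $M=\lfloor k/(2d)\rfloor$. Let $\mathcal V_0$ be the span of the values of $\Phi$ at the $t$ centers. For $s=1,\dots,M$, we construct a unit vector $e_s$, a set $T_s$ of good points, and a space $\mathcal V_s$ of dimension at most $t+ds$.

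Since $\dim\mathcal V_{s-1}<k$, there is a unit vector $e_s\perp\mathcal V_{s-1}$ with $|Ge_s|\ge\sigma$. The function $g=\langle\Phi,e_s\rangle$ then has modulus at least $\sigma/\sqrt t$ somewhere in some $Q_i$. It vanishes at the center of $Q_i$, so one of its partial derivatives has modulus at least $\sigma/(d\sqrt t)$ somewhere in $Q_i$.

For large $p$ we have $\log t\le q$. We may therefore apply Lemma 3.1 to this derivative, divided by $C\sqrt t$, with $b=Cq\log^{2d}(1/\delta)$. By (3.5), some point $x_s$ in a heavy subcube satisfies
$$|\nabla g(x_s)|\ge e^{-C_2p},$$
where $C_2$ does not depend on $\vartheta$.

Let $T_s$ be a maximal set of good points in this subcube whose coordinates in the direction of $\nabla g(x_s)$ are at least $\vartheta2^{-p}$ apart. A slab of half-width $\vartheta2^{-p}$ contains at most $C2^{-p}\vartheta^dn_l$ points of the subcube. Hence
$$|T_s|\ge c\delta2^p\ge2^{p/2}.$$
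Finally, let $\mathcal V_s$ be spanned by $\mathcal V_{s-1}$ and the $d$ partial derivatives of $\Phi$ at $x_s$.

**Distinct sums.** We claim that the sums $\sum_{s=1}^M\Psi(y_s)$ with $y_s\in T_s$ are all different. Take two different tuples $(y_s)$ and $(y_s')$, let $s$ be the last index at which they differ, and take inner products with $e_s$.

For $j<s$, the derivatives of $\Phi$ at $x_j$ are orthogonal to $e_s$, so
$$|\langle\Phi(y_j)-\Phi(y_j'),e_s\rangle|\le C\sqrt t\,\vartheta^2.$$
For $j=s$, the same quantity is at least $e^{-C_2p}2^{-p}\vartheta-C\sqrt t\,\vartheta^2$. All the points are good, so the two sums differ by at least
$$e^{-C_2p}2^{-p}\vartheta-CM\sqrt t\,\vartheta^2-4M\zeta.$$
Choose $\vartheta\asymp e^{-(C_2+2)p}$. If the constants in the hypotheses are large enough, then $\zeta\le\vartheta^2$ and $\vartheta2^{-p}\ge n_l^{-1/d}$. Since $M\sqrt t\le Cp^{m+5}$, the displayed quantity is positive for large $p$. This proves the claim.

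**Counting.** The vector $\Psi(x)$ is a fixed affine function of the row $U(x,\cdot)$. The integer vectors $\sum_sU(y_s,\cdot)$ therefore take at least $2^{Mp/2}$ values. Their $j$th coordinate takes at most $M2^{b_j}$ values, so
$$\sum_j(b_j+\log_2M)\ge Mp/2.$$
Since $\log M\le C\log p$ and $M\ge ctq^m$, the lemma follows. ∎

**Theorem 4.2** (Minimal number of bits). *Let $H$ be as in Section 2.1, and fix $A>0$. There are $c,\epsilon_0>0$, depending also on $A$, such that the following holds for $N^{-A}\le\epsilon\le\epsilon_0$. Every quantized representation satisfying* (F)*, or* (E) *with $\alpha>0$, has*
$$\mathcal B+\mathcal W\log_2\lambda\ge cN\lambda^{m+1}L_\epsilon.\tag{4.1}$$
*In particular, the minimum of $\mathcal B$ over all partitions, all factors and all choices of widths $b\ge\log_2\lambda$ is $\Theta(N\lambda^{m+1}L_\epsilon)$. For unrestricted widths, $\mathcal B\ge cN\lambda^{m+1}L_\epsilon/\log\lambda$.*

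*Proof.* Enlarge $C_0$, $C_1$ and $p_0$, and assume $n_l\ge e^{C_0p}$ in Proposition 3.3. Its conclusion then strengthens to
$$\min\{\beta(U),\beta(V)\}\ge cp^{m+1}\rho\,\omega^2.\tag{4.2}$$
Indeed, both $\beta(U)$ and $\beta(V)$ are at least the rank of the block. This settles the situation of Step 1, and it settles Case 3 by (3.4). In Cases 1 and 2, apply Lemma 4.1 to the array from (3.3) and use (3.6).

Now follow the proof of Theorem 3.4. Since $p\le c_1A\log N$, inequality (3.7) gives $n_l\ge e^{C_0p}$ on $\Lambda$ if $c_1$ and $\epsilon_0$ are small in terms of $A$. Using (4.2) in place of the rank bound yields
$$\sum_{I\times J}\big(|I|\beta(U)+|J|\beta(V)\big)\ge cNp^{m+1}|\Lambda|.$$
The left side equals $\mathcal B+\mathcal W\log_2p$, which proves (4.1).

If all widths are at least $\log_2\lambda$, then $\mathcal W\log_2\lambda\le\mathcal B$, and Theorem 2.3 gives the matching upper bound. In general $\mathcal W\le\mathcal B$, which gives the last claim. ∎

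**Remark 4.3.** Formats with at least eight bits satisfy the width condition whenever $\epsilon\ge e^{-256}$. Floating-point numbers with $b$ significand bits and a bounded exponent range are, after scaling, integers of width $b+O(1)$. So (4.1) also holds for such formats, with constants that depend on the exponent range. The theorem does not cover exponent ranges that grow with $\lambda$, or variable-length codes within a column.

## 5. Conclusion

For Laplace and related kernels on quasi-uniform points, we have determined the order of the minimal storage over all block partitions with independent factors. Under the assumptions of Theorem 4.2, we have done the same for the number of bits. Standard admissibility with a single word length attains both minima, once negligible blocks are discarded.

The results are asymptotic and their constants are not optimized, so they are consistent with the substantial practical savings reported in [1, 11]. They show that an asymptotic improvement requires leaving the model, for example by sharing bases between blocks. It remains open whether the bounds extend to sums of overlapping low-rank blocks, and whether the factor $\log\lambda$ for very narrow widths can be removed.

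## Appendix A. Proof of Lemma 2.1

With $s=2^{-l}$, the rescaled kernels are $|z|^{-\alpha}$, $\log|z|$ and $(e^{-s|z|}-1)/s$.

**(a)** For $|u|\le|z|/3$, we have $\sum_i(z_i+u_i)^2=|z|^2(1+\zeta)$ with $|\zeta|\le7/9$. Principal branches give the holomorphic extension, and the bound is immediate for the first two kernels. For the third, $\sqrt{1+\zeta}$ has positive real part, and $w\mapsto e^{-sw}/s$ is $1$-Lipschitz on the right half-plane. Cauchy's estimate for $\tau\mapsto K_l(z+\tau u)-K_l(z)$ gives (2.1).

**(b)** This is clear if $m=d$. Suppose $m=d-1$, and let $\nabla^2$ be the Laplacian. The identities
$$\nabla^2r^{-\alpha}=\alpha(\alpha+2-d)r^{-\alpha-2},\qquad\nabla^2\log r=(d-2)r^{-2}\tag{A.1}$$
show that a power of $\nabla^2$ annihilates the first two kernels away from $0$. The Fourier transform of $e^{-s|z|}$ is a multiple of $(s^2+|\xi|^2)^{-(d+1)/2}$. Hence $\nabla^2(s^2-\nabla^2)^{(d+1)/2}$ annihilates the third kernel away from $0$.

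In each case, $P\mapsto P(\partial)K_l$ vanishes on the multiples of a nonzero polynomial of fixed degree. Among polynomials of degree at most $q$, these multiples have codimension at most $C(q+1)^{d-1}$.

**(c)** We use two standard facts.

First, on polynomials of degree at most $q$, the $\ell^1$ norm of the coefficients and the supremum and $L^2$ norms on any fixed ball are equivalent up to factors $e^{Cq}$. For $d\ge2$, the same holds for the $L^2$ norm on a fixed sphere and the supremum on a fixed cap of it. These are consequences of the Chebyshev growth bounds on lines and great circles. In particular, if $P_n$ are the homogeneous components of $P$ and $\mathbb S$ is the unit sphere, then
$$\|P\|_*\le e^{Cq}\max_n\,n!\,\|P_n\|_{L^2(\mathbb S)}.\tag{A.2}$$

Second, Hobson's formula [22] states that, for a harmonic polynomial $Y$ that is homogeneous of degree $j$,
$$Y(\partial)\,g(|z|^2)=2^jg^{(j)}(|z|^2)\,Y(z).$$

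*The case $m=d-1$.* Let $W$ consist of the sums $P=\sum_{j=1}^qY_j$ of homogeneous harmonic polynomials. Then $\dim W\ge cq^{d-1}$. Write $K_l(z)=g(|z|^2)$. We claim that $|g^{(j)}(D^2)|\ge c^jj!$ for $j\ge1$.

For the first two kernels, this follows by differentiation. For the third, the Laplace representation of $e^{-s\sqrt t}$ gives
$$|g^{(j)}(D^2)|=\frac1{2\sqrt\pi}\int_0^\infty\tau^{j-3/2}e^{-s^2/(4\tau)}e^{-D^2\tau}\,d\tau,$$
and it suffices to integrate over $[j,j+1]$.

On the sphere $|z|=D$, we have $P(\partial)K_l=\sum_j2^jg^{(j)}(D^2)Y_j$. The terms are orthogonal there. The norm equivalence for a cap around $z_0$, together with (A.2), proves (c).

*The case $m=d$.* Here $K_l$ is $|z|^{-\alpha}$ or $\log|z|$. Let $W$ consist of all polynomials of degree at most $q$ with zero constant term. Write
$$P(\xi)=\sum_{1\le2i+j\le q}|\xi|^{2i}Y_{ij}(\xi),$$
where $Y_{ij}$ is harmonic and homogeneous of degree $j$. By (A.1) and Hobson's formula,
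$$P(\partial)K_l(z)=|z|^{-\alpha}\widetilde P(z/|z|^2),\qquad\widetilde P(w)=\sum_{i,j}\chi_{ij}|w|^{2i}Y_{ij}(w),$$
where
$$\chi_{ij}=(-1)^j\prod_{h=0}^{i+j-1}(\alpha+2h)\prod_{h=0}^{i-1}(\alpha+2h+2-d).$$
For the logarithm, the factor with $h=0$ in the first product is replaced by $-1$.

Since $d-\alpha\notin\{2,4,\dots\}$, no factor vanishes, and each has modulus at least $c(h+1)$. Hence
$$|\chi_{ij}|\ge c^{2i+j}(i+j)!\,i!\ge(c/2)^{2i+j}(2i+j)!.$$
By orthogonality, $\|\widetilde P_n\|_{L^2(\mathbb S)}\ge c^nn!\,\|P_n\|_{L^2(\mathbb S)}$. The inversion $z\mapsto z/|z|^2$ maps the ball $|z-z_0|\le1/2$ onto a fixed ball. The norm equivalences and (A.2) complete the proof. ∎

## Appendix B. Proof of Lemma 3.1

We use two published results.

- **Cartan's estimate** [23, Lecture 11]. Let $\phi$ be holomorphic near the disc $|\zeta|\le4e$, with $|\phi(0)|=1$ and $|\phi|\le e^b$ on the disc. For $0<\delta'\le1/3$, we have $|\phi|\ge\exp(-Cb\log(1/\delta'))$ on $|\zeta|\le2$, outside discs whose radii sum to at most $\delta'$.
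- **Wongkew's theorem** [24]. Let $F$ be a nonzero real polynomial on $\mathbb R^d$ of degree at most $s$. The points of a fixed ball within distance $h$ of the zero set of $F$ have volume at most $C\sum_{j=1}^d(sh)^j$.

Let $z^*\in\Delta_1$ satisfy $|g(z^*)|\ge e^{-b}$, and put $\delta'=c\delta$ with $c$ small. Apply Cartan's estimate in the first variable, centered at $z_1^*$. For all $x_1\in[-\frac12,\frac12]$ outside a set of length at most $2\delta'$,
$$|g(x_1,z_2^*,\dots,z_d^*)|\ge\exp(-Cb\log(1/\delta')).$$
For each such $x_1$, repeat the argument in the second variable, and continue through all $d$ variables. Fubini's theorem gives
$$\operatorname{vol}\{x\in Q_0:|g(x)|\le4\tau\}\le2d\delta',\qquad\tau=\exp(-Cb\log^d(1/\delta)).\tag{B.1}$$

By Cauchy's estimate, a Taylor polynomial $P$ of $g$ of degree $s\le C\log(1/\tau)\le Cb/\delta$ satisfies $|g-P|\le\tau$ on $Q_0$. The cube consists of $n_l$ leaves of rescaled side $h=n_l^{-1/d}$.

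Suppose that a leaf contains a point with $|g|\le\tau$. Then $|P|\le2\tau$ at that point. So the leaf either lies in $\{|g|\le4\tau\}$ or meets the zero set of the nonzero polynomial $P^2-9\tau^2$.

By (B.1), at most $2d\delta'n_l$ leaves are of the first kind. The hypothesis on $n_l$ gives $sh\le c\delta$. By Wongkew's theorem, at most $Csh\,n_l$ leaves are of the second kind. Each leaf contains at most $C$ points, so for suitable constants at most $\delta n_l/2$ points satisfy $|g|\le\tau$. ∎
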